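# Ranking Recovery by Sorting: Optimality from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the *ranking recovery problem*, in which the ordering of a data vector must be inferred from a noisy copy. Jeong, Dytso, and Cardone proved that sorting the noisy copy minimizes the probability of error when the data is exchangeable and the noise density is a non-increasing function of an $\ell_p$-norm, $p\ge1$. We give a self-contained proof made of two short chains of inequalities. Sorting folds a line segment into a polygonal path of the same length, so it cannot increase distances. This gives one upper bound on the posterior probabilities of all rankings, and the observed ranking attains it. No derivative, pairwise exchange, or imported rearrangement inequality is used, and the data need not have a density. We also give conditions under which the optimal ranking is unique, and show that the theorem fails for every $p<1$.

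## 1 Introduction

Sensitive data is often perturbed by random noise before its release, while its recipient may only want to know how the entries are ordered. In dimension $n$, the recipient then faces a test among $n!$ hypotheses. The obvious shortcut is to sort the released values and report their order.

The main optimality theorem of Jeong et al. (2022, Theorem 3.3) says that this shortcut loses nothing for exchangeable data and $\ell_p$-spherically non-increasing noise with $p\geq 1$. The Gaussian and Laplace mechanisms are both covered. Because of this theorem, their subsequent error analysis of sorting describes the best performance of any decoder. Its hypotheses involve only a symmetry and a norm, which suggests a question: *Can optimality be read off directly from the symmetry and the triangle inequality?*

### 1.1 Related Work

Jeong et al. (2020) established the optimality of sorting under isotropic Gaussian noise. For general $p\ge1$, Jeong et al. (2022) first show that two vectors are closest when they are ordered alike. To do so, they invoke a generalized rearrangement inequality (Holstermann, 2017) and verify its hypothesis by comparing derivatives in three cases.

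The shortest earlier route that we know is the classical exchange argument. One proves, for convex $h$, that
$$h(a-c)+h(b-d)\le h(a-d)+h(b-c),\qquad a\le b,\quad c\le d. \tag{1}$$
One then applies (1) with $h(t)=|t|^p$ to swap out-of-order pairs, checks that the swaps terminate, and integrates over the data. The resulting distance inequality is a case of that of Lorentz (1953); see Peyré (2025, Proposition 1.2) for a recent account. Monotonicity under such swaps is also the basis of the general theories of ranking procedures of Eaton (1967) and Hollander et al. (1977).

Our geometric step has precedents in other subjects. The closest is the observation of Anil et al. (2019), made for neural network activations, that sorting is 1-Lipschitz and has a permutation matrix as its Jacobian. Cutting a segment into pieces that each lie in one chamber is the standard way to show that retractions of buildings do not increase distances (Abramenko & Brown, 2008). Following eigenvalues along a segment is a classical proof of Lidskii's theorem (Kato, 1966). Thus, we claim neither the distance inequality nor the cutting device as new. Our contribution is the proof of the decoding theorem built on them.

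### 1.2 Contributions and Paper Organization

First, in Section 2, we describe the model and the meaning of optimality.

Second, in Section 3, we prove the theorem in full. Table 1 compares the proof with the earlier ones. Apart from basic properties of expectation, we use only that $\|\cdot\|_p$ is a norm that is unchanged by permuting coordinates. The formula for this norm never appears, so $p=\infty$ needs no separate treatment.

Finally, in Section 4, we examine the assumption on the noise. That section is not needed for the main proof.

Table 1: Ingredients of three proofs that sorting is optimal.

| Proof | Basic inequality | Verification | Passage to all $n!$ orders |
|---|---|---|---|
| Jeong et al. (2022) | Ordering of derivatives | Three cases | Cited rearrangement inequality |
| Exchange argument | Four-point inequality (1) | Convexity argument | Repeated swaps, with a termination argument |
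| This paper | Triangle inequality | Norm axiom | One application, to a subdivided segment |

### 1.3 Notation

Random vectors are written $\mathbf X$, and deterministic ones $\mathbf x$. The set of permutations of $\{1,\dots,n\}$ is $\mathcal P$. For $\tau\in\mathcal P$, put
$$P_\tau\mathbf x=(x_{\tau_1},\dots,x_{\tau_n}),\qquad \mathcal H_\tau=\{\mathbf x\in\mathbb R^n: x_{\tau_1}\le\dots\le x_{\tau_n}\}.$$
We say that $\tau$ *sorts* $\mathbf x$ if $\mathbf x\in\mathcal H_\tau$. The vector $\mathbf x^\uparrow$ lists the entries of $\mathbf x$ in non-decreasing order. Since $\mathbf x^\uparrow=P_\tau\mathbf x$ on $\mathcal H_\tau$,
$$\mathbf u,\mathbf v\in\mathcal H_\tau\quad\Longrightarrow\quad \|\mathbf u^\uparrow-\mathbf v^\uparrow\|_p=\|P_\tau(\mathbf u-\mathbf v)\|_p=\|\mathbf u-\mathbf v\|_p. \tag{2}$$

## 2 Problem Formulation

The observation is $\mathbf Y=\mathbf X+\sigma\mathbf N$, where the data $\mathbf X$ and the noise $\mathbf N$ are independent random vectors in $\mathbb R^n$. We take $\sigma>0$, since sorting makes no errors when $\sigma=0$.

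**Definition 2.1.** The vector $\mathbf X$ is *exchangeable* if $P_\tau\mathbf X$ has the same distribution as $\mathbf X$ for every $\tau\in\mathcal P$.

**Definition 2.2.** We write $\mathbf N\in\mathcal S_{n,p}$ if $\mathbf N$ has a density $g(\|\mathbf z\|_p)$ with $g:[0,\infty)\to[0,\infty)$ non-increasing.

Let $f$ denote the density of $\sigma\mathbf N$. If $\mathbf N\in\mathcal S_{n,p}$, then $f(\mathbf z)=\sigma^{-n}g(\|\mathbf z\|_p/\sigma)$ is also a non-increasing function of $\|\mathbf z\|_p$.

**Probability of Error.** A decoder is a measurable map $\phi:\mathbb R^n\to\mathcal P$. It errs when its output does not sort the data, so $P_e(\phi)=\Pr(\mathbf X\notin\mathcal H_{\phi(\mathbf Y)})$. Define
$$L_\tau(\mathbf y)=\mathbb E\big[\mathbb 1_{\{\mathbf X\in\mathcal H_\tau\}}\,f(\mathbf y-\mathbf X)\big].$$
By independence, $\Pr(\mathbf X\in\mathcal H_\tau,\mathbf Y\in\mathcal A)=\int_{\mathcal A}L_\tau(\mathbf y)\,\mathrm d\mathbf y$ for measurable $\mathcal A$. Hence $L_\tau(\mathbf y)$ is the posterior probability of $\mathcal H_\tau$, up to a factor that does not depend on $\tau$, and
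$$1-P_e(\phi)=\int L_{\phi(\mathbf y)}(\mathbf y)\,\mathrm d\mathbf y. \tag{3}$$
A decoder that always selects a maximizer of $\tau\mapsto L_\tau(\mathbf y)$ is a *maximum a posteriori* (MAP) decoder. By (3), it minimizes $P_e$.

## 3 Optimality of the Linear Decoder

We keep the name that Jeong et al. (2022) use for the sorting rule.

**Definition 3.1.** The *linear decoder* $\phi_{\rm lin}$ maps $\mathbf y$ to a permutation that sorts $\mathbf y$. Ties are resolved by any fixed measurable rule.

The only geometric fact that we need is that sorting does not increase distances.

**Lemma 3.2.** *For $1\le p\le\infty$ and $\mathbf x,\mathbf y\in\mathbb R^n$, we have $\|\mathbf y^\uparrow-\mathbf x^\uparrow\|_p\le\|\mathbf y-\mathbf x\|_p$.*

*Proof.* Along the segment from $\mathbf x$ to $\mathbf y$, the difference of any two coordinates is affine, so it vanishes identically or at most once. Cut the segment at these isolated zeros, obtaining consecutive points $\mathbf x=\mathbf z_0,\mathbf z_1,\dots,\mathbf z_m=\mathbf y$. The order of the coordinates is constant inside each piece, so each piece lies, with its endpoints, in one of the closed sets $\mathcal H_\tau$. Therefore,
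$$\|\mathbf y^\uparrow-\mathbf x^\uparrow\|_p\overset{\rm(a)}{\le}\sum_{k=1}^m\|\mathbf z_k^\uparrow-\mathbf z_{k-1}^\uparrow\|_p\overset{\rm(b)}{=}\sum_{k=1}^m\|\mathbf z_k-\mathbf z_{k-1}\|_p\overset{\rm(c)}{=}\|\mathbf y-\mathbf x\|_p, \tag{4}$$
where (a) is the triangle inequality, (b) is (2), and (c) holds because the pieces partition a straight segment. □

The next theorem is Theorem 3.3 of Jeong et al. (2022).

**Theorem 3.3.** *If $\mathbf X$ is exchangeable and $\mathbf N\in\mathcal S_{n,p}$ with $1\le p\le\infty$, then for every $\mathbf y\in\mathbb R^n$,*
$$\phi_{\rm lin}(\mathbf y)\in\arg\max_{\tau\in\mathcal P}L_\tau(\mathbf y).$$
*Thus, $\phi_{\rm lin}$ is a MAP decoder and minimizes the probability of error.*

*Proof.* Let $\eta$ sort $\mathbf y$. For every $\tau\in\mathcal P$,
$$L_\tau(\mathbf y)\overset{\rm(a)}{\le}\mathbb E\big[\mathbb 1_{\{\mathbf X\in\mathcal H_\tau\}}f(\mathbf y^\uparrow-\mathbf X^\uparrow)\big]\overset{\rm(b)}{=}\mathbb E\big[\mathbb 1_{\{\mathbf X\in\mathcal H_\eta\}}f(\mathbf y^\uparrow-\mathbf X^\uparrow)\big]\overset{\rm(c)}{=}L_\eta(\mathbf y). \tag{5}$$
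Step (a) is Lemma 3.2, since $f$ is non-increasing in the norm. Step (b) is exchangeability: replacing $\mathbf X$ by $P_\tau^{-1}P_\eta\mathbf X$ turns the first indicator into the second and leaves $\mathbf X^\uparrow$ unchanged. Step (c) is (2), since $\mathbf y\in\mathcal H_\eta$. □

*Remark 3.4.* Jeong et al. (2022) write the conclusion as $\phi_{\rm opt}=\phi_{\rm lin}$. As in their proof, this means that $\phi_{\rm lin}$ attains the maximum, which need not be unique. For example, take $p=1$, $\mathbf X\in[0,1]^n$, and $\mathbf y\in[1,\infty)^n$. Then $\|\mathbf y-\mathbf X\|_1=\sum_i y_i-\sum_iX_i$, and all the $L_\tau(\mathbf y)$ coincide.

*Remark 3.5.* The proof allows discrete data and tied entries. One may prefer to define the true ranking as a uniform choice among the $r(\mathbf X)$ permutations that sort $\mathbf X$. This divides each indicator, including the one in $L_\tau$, by $r(\mathbf X)$. Since $r$ is permutation invariant, (5) remains valid.

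*Remark 3.6.* Any proof of Theorem 3.3 also proves Lemma 3.2. Take $g$ strictly decreasing and $\mathbf X$ uniform on the rearrangements of $\mathbf x\in\mathcal H_\tau$. Then $L_\tau(\mathbf y)\le L_\eta(\mathbf y)$ reads $f(\mathbf y-\mathbf x)\le f(\mathbf y^\uparrow-\mathbf x^\uparrow)$, which is the lemma. Our one intermediate statement is therefore a special case of the theorem itself.

## 4 Role of the Noise Distribution

### 4.1 Beyond Spherical Noise

A function $f$ is *Schur-concave* if $f(\mathbf u)\ge f(\mathbf v)$ whenever $\mathbf u$ is a convex combination of rearrangements of $\mathbf v$. Every permutation-invariant log-concave density has this property. Schur-concavity is the classical assumption for location families (Marshall & Olkin, 1974; Hollander et al., 1977), and the same subdivision covers it (proof in Appendix A).

**Proposition 4.1.** *The conclusion of Theorem 3.3 holds whenever $\mathbf X$ is exchangeable and $f$ is Schur-concave.*

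### 4.2 Uniqueness of the Optimal Ranking

The equality case of the triangle inequality gives a condition that rules out the behavior in Remark 3.4 (proof in Appendix B).

**Proposition 4.2.** *In Theorem 3.3, suppose that $1<p<\infty$, that $g$ is strictly decreasing, and that $\mathbf X$ has distinct entries with positive probability. If $\mathbf y$ has distinct entries, then $\phi_{\rm lin}(\mathbf y)$ is the only maximizer of $\tau\mapsto L_\tau(\mathbf y)$.*

### 4.3 Generalized Normal Noise with $p<1$

The assumption $p\ge1$ was used only for the triangle inequality in (4). It cannot be dropped.

*Example 4.3.* Let $0<p<1$, let $f(\mathbf z)=c\,e^{-|z_1|^p-|z_2|^p}$ with $c$ the normalizing constant, and let $\mathbf X$ be uniform on $\{(0,1),(1,0)\}$. At the increasing observation $\mathbf y=(1,2)$,
$$L_{(1,2)}(\mathbf y)=\tfrac c2\,e^{-2}<\tfrac c2\,e^{-2^p}=L_{(2,1)}(\mathbf y).$$
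By continuity, the inequality persists on a neighborhood of $\mathbf y$ inside $\mathcal H_{(1,2)}$. By (3), reversing the output of $\phi_{\rm lin}$ there strictly lowers the probability of error.

## 5 Conclusions

We derived the optimality of the linear decoder from one use of the triangle inequality and one use of exchangeability. The proof applies to every exchangeable data distribution and every $p\in[1,\infty]$, and its equality case yields uniqueness. For $p<1$, sorting can be strictly suboptimal. Since Jeong et al. (2022) obtain favorable privacy-utility trade-offs for generalized normal noise in that range, a natural next step is to quantify how much a different decoder can gain there.

## A Proof of Proposition 4.1

Use the subdivision from the proof of Lemma 3.2. Write $\mathbf z_k-\mathbf z_{k-1}=\lambda_k(\mathbf y-\mathbf x)$, where $\lambda_k\ge0$ and $\sum_k\lambda_k=1$, and let $\omega_k\in\mathcal P$ sort the $k$-th piece. Then
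$$\mathbf y^\uparrow-\mathbf x^\uparrow=\sum_{k=1}^m(\mathbf z_k^\uparrow-\mathbf z_{k-1}^\uparrow)=\sum_{k=1}^m\lambda_kP_{\omega_k}(\mathbf y-\mathbf x).$$
Schur-concavity gives $f(\mathbf y-\mathbf x)\le f(\mathbf y^\uparrow-\mathbf x^\uparrow)$, which is step (a) of (5). Step (b) uses no property of $f$. Step (c) needs only that $f$ is permutation invariant, which follows by applying the definition of Schur-concavity to $\mathbf v$ and $P_\eta\mathbf v$ in both orders. □

## B Proof of Proposition 4.2

Let $\eta$ sort $\mathbf y$, let $\tau\ne\eta$, and let $\mathbf x\in\mathcal H_\tau$ have distinct entries. Some pair of coordinates is ordered oppositely in $\mathbf x$ and $\mathbf y$. The subdivision in Lemma 3.2 therefore has an interior cut point $\mathbf z_1$, and this point has two equal entries.

Suppose that equality holds in (4). The $\ell_p$-norm is strictly convex for $1<p<\infty$, so the nonzero vectors $\mathbf z_k^\uparrow-\mathbf z_{k-1}^\uparrow$ are positive multiples of one another. Hence $\mathbf z_1^\uparrow$ lies on the segment from $\mathbf x^\uparrow$ to $\mathbf y^\uparrow$. Every vector on that segment has strictly increasing entries, which contradicts the tie in $\mathbf z_1$.

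Thus (4) is strict, and $f(\mathbf y-\mathbf x)<f(\mathbf y^\uparrow-\mathbf x^\uparrow)$. By exchangeability, the event that $\mathbf X$ lies in $\mathcal H_\tau$ and has distinct entries has positive probability. The expectations in (5) are finite because $f\le\sigma^{-n}g(0)$. Step (a) of (5) is therefore strict, and $L_\tau(\mathbf y)<L_\eta(\mathbf y)$. □
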